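# Minimum width for universal approximation using Lipschitz activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Kim, Hwang and Park showed that networks with a *squashable* activation function are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$ at width $\max\{d_x,d_y,2\}$. We remove the squashability assumption. The same width suffices for every continuous non-affine activation function that is Lipschitz and non-constant on a single interval, and in particular for every non-affine locally Lipschitz function. Lipschitz continuity cannot be replaced by Hölder continuity of any exponent below one. We also treat the case $d_x=d_y=1$, which was left undecided for non-monotone activation functions. For locally Lipschitz functions that are squashable or piecewise $C^1$, the minimum width is one, unless the function is monotone or belongs to an explicit piecewise linear family. Our main tool is that width-one networks with any non-affine locally Lipschitz activation function approximate ReLU uniformly on compact sets.

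## 1 Introduction

Which activation functions make neural networks universal approximators? For one hidden layer of unrestricted width, a continuous activation function does so exactly when it is not a polynomial (Leshno et al., 1993). For unrestricted depth, the relevant quantity is the smallest width at which approximation is possible. With $d_x$ inputs and $d_y$ outputs, this width is at least $\max\{d_x,d_y\}$ for every activation function (Cai, 2023).

Known constructions that attain this bound rely on a particular shape of the activation function, such as a resemblance to ReLU or the ability to produce a step. We show that, for $L^p$ approximation with a locally Lipschitz activation function, shape is irrelevant as soon as $\max\{d_x,d_y\}\ge2$: every non-affine function attains the bound.

### 1.1 Related works

The first width bounds were proved for ReLU by Lu et al. (2017) and Hanin and Sellke (2017). Kidger and Lyons (2020) treated continuous non-affine functions that are continuously differentiable, with nonzero derivative, at some point. For the non-polynomial members of this class, Park et al. (2021) obtained the $L^p$ bound $\max\{d_x+2,d_y+1\}$.

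Exact $L^p$ widths on the cube were then found for leaky ReLU (Cai, 2023), for ReLU and its variants (Kim et al., 2024), and for squashable functions (Shin et al., 2025). The last result is the closest to ours. It gives only $w_\sigma\in\{1,2\}$ for non-monotone $\sigma$ when $d_x=d_y=1$. Cai (2023) had reached width one with a specially designed activation function that has infinitely many extrema.

**Table 1.** Minimum width $w_\sigma$ for $L^p([0,1]^{d_x},\mathbb R^{d_y})$. Our rows concern continuous non-affine $\sigma$.

| Reference | Activation $\sigma$ | $\max\{d_x,d_y\}\ge2$ | $d_x=d_y=1$ |
|---|---|---|---|
| Park et al. (2021) | Kidger–Lyons class, non-polynomial | $\le\max\{d_x+2,d_y+1\}$ | $\le3$ |
| Kim et al. (2024) | ReLU and variants | $\max\{d_x,d_y\}$ | $2$ if monotone |
| Shin et al. (2025) | squashable | $\max\{d_x,d_y\}$ | $\le2$; $2$ if monotone |
| **Theorem 2** | Lipschitz and non-constant on some interval | $\max\{d_x,d_y\}$ | $\le2$; $2$ if monotone |
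| **Theorems 2, 3** | $C^1$, or locally Lipschitz and squashable | $\max\{d_x,d_y\}$ | $2$ if monotone, otherwise $1$ |

Uniform approximation can require larger widths for topological reasons; see Chu and Weinkove (2026). Yang et al. (2025) transferred the uniform bound of Hanin and Sellke to several variants of ReLU by approximating ReLU with them.

### 1.2 Summary of contributions

Theorem 2 extends the theorem of Shin et al. by dropping their step-function condition and weakening their differentiability condition. It covers the whole Kidger–Lyons class, and also Lipschitz functions that are monotone on no interval. Proposition 4 shows that no such theorem holds for Hölder functions.

Theorem 3 decides between widths one and two for locally Lipschitz functions that are squashable or piecewise $C^1$. For instance, one neuron per layer suffices for GELU, SiLU, Mish, HardSwish, $\sin x$, $x^2$ and $|x|$, but not for a trapezoidal bump.

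Both results use the approximation of ReLU at width one (Theorem 5). Kim et al. (2024) noted that this property implies the width bound. We prove that it always holds for non-affine locally Lipschitz functions.

We borrow the following ideas:

- Approximating the identity near a point of differentiability is from Kidger and Lyons (2020).
- The encoder–decoder scheme is from Park et al. (2021), and cutting the cube by successive half-spaces is from Kim et al. (2024).
- Generating flows from maps close to the identity is standard in the control-theoretic approach (Li et al., 2019; Duan and Cai, 2023).
- The composition $1-\psi(1-\psi)$ and the auxiliary function $k$ in Appendix A.3 appear in the treatment of analytic functions by Shin et al. (2025).

### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove Theorems 2 and 3. The appendices contain the remaining proofs.

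## 2 Problem setup and notations

Fix $1\le p<\infty$ and let $Q=[0,1]^{d_x}$. We write $|\cdot|$ for the Euclidean norm, $\iota$ for the identity, $f^n$ for the $n$-th iterate of $f$, and $\mathrm{ReLU}(x)=\max\{x,0\}$. Difference quotients are denoted by
$$D_g(x,y)=\frac{g(y)-g(x)}{y-x}.$$
Intervals have positive length, and $A<B$ means that every point of $A$ is smaller than every point of $B$. "Monotone" is meant in the weak sense.

### 2.1 Fully-connected networks

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and act on vectors coordinatewise. A *$\sigma$ network* is a map $t_L\circ\sigma\circ t_{L-1}\circ\cdots\circ\sigma\circ t_1$ with $L\ge2$ and affine $t_i$. Its *width* is its largest hidden dimension. Let $w_\sigma$ be the least $w$ for which networks of width at most $w$ are dense in $L^p(Q,\mathbb R^{d_y})$, and let $w_\sigma=\infty$ if there is none.

Replacing $\sigma(x)$ by $\alpha\sigma(ax+b)+\beta$ with $a\alpha\ne0$ does not change the set of networks. We call this *normalizing* $\sigma$.

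**Definition 1.** A map is *$w$-attainable* on a set $X$ if, on every compact subset of $X$, it is a uniform limit of $\sigma$ networks of width at most $w$. *Attainable* means $1$-attainable. If $X$ is omitted, it is the domain of the map.

## 3 Main results

### 3.1 Admissible activation functions

**Definition 2.** A continuous non-affine function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if there is an interval on which it is Lipschitz and non-constant.

The function may be affine on that interval, and only continuity is required elsewhere. For comparison, Shin et al. (2025) call a continuous $\sigma$ *squashable* if it has both of the following properties.

- **(Sq1)** It is continuously differentiable at some point, with nonzero derivative there.
- **(Sq2)** For every compact $K$ and all $\varepsilon,\zeta>0$, some width-one network is strictly increasing on $K$, maps $K$ into $[0,1]$, and is within $\varepsilon$ of $\mathbf 1_{[0,\infty)}$ on $K\setminus(-\zeta,\zeta)$.

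A continuous non-affine function with (Sq1) is admissible, so every squashable function is admissible. The admissible functions ReLU and $|x|$ fail (Sq2), because their width-one networks are affine on any interval where they are injective. Nowhere monotone Lipschitz functions are admissible and fail both properties.

We use the next lemma throughout, usually without mention.

**Lemma 1.** *Let $\sigma$ be admissible.*

1. *Compositions and locally uniform limits of $w$-attainable maps are $w$-attainable. So are their compositions with affine maps.*
2. *Affine maps on $\mathbb R^w$ are $w$-attainable. If $g$ is attainable on an interval $I$, then $z\mapsto(g(z_1),z_2,\dots,z_w)$ is $w$-attainable on $I\times\mathbb R^{w-1}$.*

*Proof.* Composing networks merges two affine maps and does not increase the width. To approximate $g\circ f$ on a compact set $K$, first choose a network $G$ close to $g$ on $f(K)$. Then, using the continuity of $G$, choose a network $F$ so close to $f$ that $G\circ F$ is close to $G\circ f$. The rest of part 1 is immediate.

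By admissibility, $\sigma'(c)$ exists and is nonzero for some $c$. Hence $(\sigma(c+sx)-\sigma(c))/(s\sigma'(c))\to x$ locally uniformly as $s\to0$. This proves part 2 for affine maps and for $g=\sigma$. Part 1 gives the general case. ∎

### 3.2 Minimum width with admissible functions

**Theorem 2.** *If $\sigma$ is admissible, then*
$$\max\{d_x,d_y\}\le w_\sigma\le\max\{d_x,d_y,2\}.$$
*The upper bound is an equality if $\max\{d_x,d_y\}\ge2$ or if $\sigma$ is monotone.*

An affine $\sigma$ produces only affine networks. Theorem 2 therefore determines $w_\sigma$ for every locally Lipschitz $\sigma$ when $\max\{d_x,d_y\}\ge2$.

For $d_x=d_y=1$, there is an obstruction besides monotonicity. Call a continuous $\sigma$ *terraced* if it is bounded and piecewise linear with finitely many pieces, and one of any two adjacent maximal pieces is constant. A trapezoidal bump is terraced, whereas a triangular bump is not.

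**Theorem 3.** *Let $d_x=d_y=1$, and let $\sigma$ be non-affine and locally Lipschitz.*

1. *If $\sigma$ is squashable, then $w_\sigma=2$ when $\sigma$ is monotone, and $w_\sigma=1$ otherwise.*
2. *If $\sigma$ is $C^1$ outside a finite set, then $w_\sigma=2$ when $\sigma$ is monotone or terraced, and $w_\sigma=1$ otherwise.*

In particular, every non-monotone $C^1$ function has $w_\sigma=\max\{d_x,d_y\}$ in all dimensions. The following proposition, proved in Appendix D, shows that Theorem 2 is sharp on the Hölder scale.

**Proposition 4.** *For each $\alpha\in(0,1)$, there is a non-affine, monotone, $\alpha$-Hölder function $\sigma$ with $w_\sigma=\infty$ for all $d_x,d_y$.*

### 3.3 Approximating ReLU at width one

**Theorem 5.** *If $\sigma$ is non-affine and locally Lipschitz, then ReLU is attainable.*

By Lemma 1, every ReLU network is then a locally uniform limit of $\sigma$ networks of the same width. Thus the bound $d_x+d_y$ of Hanin and Sellke (2017) for uniform approximation also holds for all these activation functions.

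If $\sigma$ is Lipschitz on only one interval, we have the following substitute. Both statements are proved in Appendix A.

**Lemma 6.** *If $\sigma$ is admissible, at least one of the following holds.*

- **(i)** *ReLU is attainable.*
- **(ii)** *The function $1/x$ is attainable on $(0,\infty)$.*
- **(iii)** *ReLU is $2$-attainable, and $\sigma$ can be normalized so that $v=\sigma-\iota$ vanishes on $[0,1]$, $v$ is nonzero at negative points arbitrarily close to $0$, and $\sigma(x)<0$ for some $x<0$.*

## 4 Proof of Theorem 2

We use the following known results.

**Lemma 7** (Kim et al., 2024, Theorem 1 and Lemmas 21, 22; see also Cai, 2023). *We have $w_{\mathrm{ReLU}}=\max\{d_x,d_y,2\}$. Every $\sigma$ satisfies $w_\sigma\ge\max\{d_x,d_y\}$, and every monotone $\sigma$ satisfies $w_\sigma\ge2$.*

Only the upper bound remains. In case (i) of Lemma 6, it follows from Lemmas 1 and 7. In the other two cases we construct an encoder, a scalar map and a decoder, as described by these properties.

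- **(E)** For all $\varepsilon,\eta>0$, there are disjoint Borel sets $C_1,\dots,C_N\subset Q$ of diameter at most $\varepsilon$ and total measure at least $1-\eta$, disjoint compact intervals $Y_1,\dots,Y_N$, and a $d_x$-attainable $E:Q\to\mathbb R$ with $E(C_k)\subset Y_k$.
- **(S$_w$)** For all disjoint compact intervals $Y_1,\dots,Y_N$ and all $y_1,\dots,y_N\in[0,1]$, some $w$-attainable $F:\mathbb R\to[0,1]$ equals $y_k$ on each $Y_k$.
- **(D)** Every finite subset of $\mathbb R^{d_y}$ with distinct first coordinates lies on a $d_y$-attainable curve $\Gamma:[0,1]\to\mathbb R^{d_y}$.

**Lemma 8.** *In cases (ii) and (iii) of Lemma 6, properties (E), (S$_2$) and (D) hold.*

Assume Lemma 8. It suffices to approximate a continuous target $f^*$. Given $\varepsilon>0$, choose a finite set with distinct first coordinates that comes within $\varepsilon$ of each point of $f^*(Q)$. Let $\Gamma$ be given by (D), and put $M=\max|\Gamma|+\max|f^*|$.

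Apply (E) with $M^p\eta\le\varepsilon^p$, and with diameters so small that $f^*$ varies by at most $\varepsilon$ on each $C_k$. Choose $y_k$ with $|\Gamma(y_k)-f^*|\le2\varepsilon$ on $C_k$, and take $F$ from (S$_2$). The map $\Gamma\circ F\circ E$ is $\max\{d_x,d_y,2\}$-attainable. Its error is at most $2\varepsilon$ on $\bigcup_kC_k$ and at most $M$ elsewhere, so its $L^p$ error is at most $3\varepsilon$. This proves Theorem 2.

In proving Lemma 8, we may assume $d_x\ge2$ for (E) and $d_y\ge2$ for (D), since affine maps suffice in dimension one.

### 4.1 Proof of Lemma 8 in case (ii)

We claim that each shear $z\mapsto z+u(z_i)e_j$ of $\mathbb R^d$, with $i\ne j$ and $u$ continuous, is $d$-attainable. Let $z_i$ range over a compact interval $I$, and let $t<\min I$. Replace $z_i$ by $1/(z_i-t)$, add a multiple of this coordinate to $z_j$, and recover $z_i$ by a second inversion. Repeating this handles every $u$ in the span of the functions $1/(x-t)$ with $t<\min I$.

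Differentiating in $t$ shows that the closure of this span in $C(I)$ contains every $(x-t)^{-k}$ with $k\ge1$. By the Stone–Weierstrass theorem the closure is $C(I)$, which proves the claim.

Every continuous curve $t\mapsto(t,u_2(t),\dots,u_d(t))$ is therefore $d$-attainable. This gives (D), and it gives (S$_2$) after projection.

For (E), choose short disjoint compact intervals $I_1,\dots,I_n\subset[0,1]$ of total length close to one. Let $u_i$ be continuous and equal to $2jn^{i-2}$ on $I_j$. Then $E(x)=x_1+\sum_{i\ge2}u_i(x_i)$ maps the products of these intervals onto disjoint intervals. ∎

### 4.2 Proof of Lemma 8 in case (iii)

Properties (E) and (D) are proved in Appendix C. The scalar map comes from the next lemma, which is proved in Appendix B and used again in Section 5.

**Lemma 9.** *Suppose that ReLU and some non-monotone function on $\mathbb R$ are $w$-attainable. Suppose also that, for all compact intervals $Z<A<B$, there are a number $z$ and a function $T$, $w$-attainable on their convex hull, such that*
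$$T(A)=\{z\},\qquad z\in T(Z)\ne\{z\},\qquad z\notin T(B),\qquad T\text{ is injective on }B.\tag{1}$$
*Then (S$_w$) holds.*

To apply it, write $Z=[z_1,z_2]$. Choose $s>0$ so that $\ell(x)=s(x-z_2)$ satisfies $\ell(\max B)\le1$ and $v(\ell(z_1))\ne0$. For every $c$, the function
$$T(x)=\max\{x+c\,v(\ell(x)),\ \max A\}$$
is $2$-attainable on $\mathbb R$. It equals $\max A$ on $[z_2,\max A]$ and is the identity on $B$. Choose $c$ so that $T(z_1)>\max A$. Then $T$ is non-monotone and satisfies (1), so (S$_2$) holds. ∎

## 5 Proof of Theorem 3

Theorem 2 gives $w_\sigma\le2$, with equality for monotone $\sigma$.

### 5.1 Terraced functions need width two

Call a continuous function on a compact interval a *ramp* if it is constant, then affine, then constant, where any of these parts may be absent. Compositions of ramps are ramps.

Let $\sigma$ be terraced, with breakpoints in $[-R,R]$. We claim that there is $c\in(0,1)$ such that, on each compact interval $I$, either $\sigma$ is a ramp or it is constant on a subinterval of length $c|I|$. If $|I|>4R$, one of the two constant tails occupies at least a quarter of $I$. If $|I|\le4R$ and $\sigma$ is not a ramp on $I$, then $I$ contains one of the finitely many bounded constant pieces. This proves the claim.

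Let $f$ be a width-one network on $[0,1]$ that is not a ramp. Consider the first layer at which $\sigma$ is not a ramp on the range $I$ of its input. That input is a ramp: it is constant on $[0,a]$ and on $[b,1]$, and it maps $[a,b]$ affinely onto $I$. Hence $f$ is constant on an interval of length at least
$$\max\{a,\ 1-b,\ c(b-a)\}\ge c/3.$$
Thus every width-one network, ramp or not, is affine on some interval of length $c/3$. Its $L^p$ distance from $x^2$ is therefore bounded below by a positive constant. So $w_\sigma=2$.

### 5.2 Width one suffices in the remaining cases

Property (S$_1$) implies $w_\sigma=1$: approximate the target by a step function, rescale its values into $[0,1]$, and leave short gaps between the steps. Since $\sigma$ is non-monotone and ReLU is attainable by Theorem 5, Lemma 9 reduces the proof to (1).

We take $T=g\circ h$, where, for some $a<a'\le b<b'$:

- $g$ is attainable on $\mathbb R$, constant on $[a,a']$ but on no $[a-\varepsilon,a]$, injective on $[b,b']$, and satisfies $g(a)\notin g((b,b'])$;
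- $h$ is attainable and strictly increasing on the convex hull of $Z\cup B$, with $h(A)\subset[a,a']$, $h(B)\subset(b,b']$, and $h(z_0)=a$ for some interior point $z_0$ of $Z$.

These conditions imply (1). Three cases cover the theorem.

**Case 1: $\sigma$ is squashable.** The first layer of a network in (Sq2) is injective on $K$, so $\sigma$ is strictly monotone on some interval. After normalizing, $\sigma$ is strictly increasing near a point $b$ and is not nondecreasing on $(-\infty,b]$. Hence there is $x_1<b$ such that a minimizer $a'$ of $\sigma$ on $[x_1,b]$ satisfies
$$\sigma(a')<\min\{\sigma(x_1),\sigma(b)\}.$$
Choose $c$ strictly between these two numbers and put $g=\max\{\sigma,c\}$. Let $a$ be the left endpoint of the maximal interval around $a'$ on which $g=c$, and take $b'$ slightly larger than $b$.

By (Sq2), there are strictly increasing networks $\rho$ that approximate a step located between $A$ and $B$. Fix $z_0$, and let $h$ be the affine function of $\rho$ with $h(z_0)=a$ and $h(\min B)=(b+b')/2$. The required inclusions hold once $\rho$ is accurate enough.

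**Case 2: $\sigma$ is $C^1$ outside a finite set, and is strictly monotone and non-affine on some interval.** After a change of sign, there are $x_1<x_2<x_3$ with $\sigma(x_2)<\min\{\sigma(x_1),\sigma(x_3)\}$. By decreasing $x_3$, we may also assume $\sigma<\sigma(x_1)$ on $[x_2,x_3]$. There is $b\in(x_2,x_3)$ near which $\sigma'>0$. Then $g=\max\{\sigma,\sigma(b)\}$ has the required form with $a'=b$.

Rescaling $\sigma$ on the interval in the hypothesis gives an attainable increasing homeomorphism $\psi\ne\iota$ of $[0,1]$. Restrict it to the closure of a component of $\{\psi\ne\iota\}$, rescale again, and if necessary pass to $1-\psi(1-x)$. We obtain $\psi(x)>x$ on $(0,1)$, so $\psi^n(x)\to1$ for every $x>0$.

Identify the convex hull of $Z\cup B$ with $[0,1]$. For large $n$, some interior point $z_0$ of $Z$ has $\psi^n(z_0)=1/2$. Let $h$ be the affine function of $\psi^n$ with $h(z_0)=a$ and $h(\max A)=b$. Since $\psi^n(\max A)\to1$, we have $h(B)\subset(b,b']$ for large $n$.

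**Case 3: $\sigma$ is $C^1$ outside a finite set, is not terraced, and is not covered by Case 2.** On each interval of the complement of the finite set, $\sigma'$ is continuous and locally constant where it is nonzero, hence constant. So $\sigma$ is piecewise linear, and adjacent non-constant pieces have slopes of opposite signs. We take $h$ affine, with $h(z_0)=a$ and $h(\max A)=a'=b$.

If two non-constant pieces are adjacent, normalize so that $\sigma(x)=\max\{x,-\lambda x\}$ on $[-1,1]$, with $\lambda>0$. For small $c>0$, take $g=\max\{\sigma,c\}$, $a=-c/\lambda$, $b=c$ and $b'=1$.

Otherwise $\sigma$ is unbounded, since it is not terraced. After a reflection it has a non-constant piece $[b,\infty)$. The preceding piece is constant, and it is a bounded interval $[a,b]$ because $\sigma$ is not monotone. Take $g=\sigma$ and $b'$ large. ∎

## 6 Conclusion

Apart from the case $d_x=d_y=1$, all non-affine locally Lipschitz activation functions have the same minimum width for $L^p$ approximation on the cube, and Lipschitz behavior on one interval is enough. In the scalar case we determined the width for locally Lipschitz functions that are squashable or piecewise $C^1$. For other non-monotone admissible functions, including squashable ones that are not locally Lipschitz, we obtain only $w_\sigma\in\{1,2\}$. Strictly increasing singular functions are not covered, and our proofs give no bounds on depth.

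## Appendix A. Proofs of Theorem 5 and Lemma 6

### A.1 Maps close to the identity

This subsection uses only affine maps, compositions and limits of scalar functions. Its statements therefore also hold with "$2$-attainable" in place of "attainable" throughout.

**Lemma 10.** *Let $G_j$ be attainable on $[0,1]$ and converge uniformly to $\iota$. Suppose that $\gamma_j=\min G_j>0$, and that $(G_j-\iota)/\gamma_j\to0$ uniformly on $[\delta,1]$ for every $\delta\in(0,1)$. Then ReLU is attainable.*

*In particular, ReLU is attainable if some $g$, attainable on an interval $[-u_0,1]$ with $u_0>0$, satisfies $g=\iota$ on $[0,1]$ and $g(x)>x$ on $[-u_0,0)$.*

*Proof.* Fix $\delta<1/4$. Take $G=G_j$ and $\gamma=\gamma_j$ such that $|G-\iota|\le\delta$ on $[0,1]$ and $|G-\iota|\le\delta\gamma$ on $[\delta,1]$. Note that $\gamma\le G(0)\le\delta$.

The map $H=G-\gamma$ is nonnegative, is at most $2\delta$ on $[0,\delta]$, and moves points of $[\delta,1]$ to the left. So it maps each of $[0,1]$ and $[0,2\delta]$ into itself.

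Let $n=\lfloor1/(2\gamma)\rfloor$ and $y_k=H^k(y)$. If $k\le n$ and $y_0,\dots,y_{k-1}\ge\delta$, then $|y_k-(y-k\gamma)|\le\delta/2$. If the orbit drops below $\delta$ before time $n$, it follows that both $y_n$ and $\mathrm{ReLU}(y-n\gamma)$ lie in $[0,2\delta]$. Whether or not it does,
$$|H^n(y)-\mathrm{ReLU}(y-1/2)|\le3\delta\qquad(0\le y\le1).$$
Letting $\delta\to0$ and rescaling gives ReLU on every compact interval. For the second statement, use the maps $g(x-u)+u$ with $u\downarrow0$. ∎

**Definition 3.** A continuous function $V$ on an open interval $U$ is a *direction* if, for every compact interval $I\subset U$ and every $\eta>0$, there are $\tau\in(0,\eta)$ and a function $G$ attainable on $I$ with $|G-\iota-\tau V|\le\eta\tau$ on $I$.

We need three elementary facts.

- Directions are closed under locally uniform limits, positive multiples, and addition of an affine function $\ell$. For the last operation, compose $G$ with $\iota+\tau\ell$.
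- If $V$ is a direction, so is every finite sum $\sum_iV(a_ix+b_i)/a_i$ with $a_i\ne0$, on any open interval where it is defined. To see this, compose the maps $(G(a_ix+b_i)-b_i)/a_i$. They share the same $\tau$, they move points by $O(\tau)$, and $V$ is locally uniformly continuous.
- If a polynomial $V$ is a direction on $\mathbb R$, the time-$t$ map of $\dot x=V(x)$ is attainable, for $t>0$, wherever it is defined. Indeed, $G$ is an Euler step with additional error at most $\eta\tau$. By the discrete Grönwall inequality, $G^{\lfloor t/\tau\rfloor}$ has error $O(\eta)$ on a given compact set of initial values.

**Lemma 11.** *If $g$ is attainable near $c$ and twice differentiable at $c$, with $g'(c)g''(c)\ne0$, then $1/x$ is attainable on $(0,\infty)$.*

*Proof.* Locally uniformly in $x$,
$$\frac{g(c+sx)-g(c)}{sg'(c)}=x+\frac{sg''(c)}{2g'(c)}x^2+o(s).$$
Choosing the sign of $s$ shows that $-x^2$ is a direction on $\mathbb R$. Its flow $\phi_t(x)=x/(1+tx)$ is attainable on $(0,\infty)$, and $t-t^2\phi_t(x)=t/(1+tx)\to1/x$ as $t\to\infty$. ∎

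**Lemma 12.** *If a direction has a negative third divided difference at some four points, then ReLU is attainable.*

*Proof.* A mollification of a direction is a limit of averages of its translates, so it is a direction on a slightly smaller interval. We thus obtain a smooth direction $V$ with a negative third divided difference, and hence with $V'''(c)<0$ for some $c$. As $s\to0$, the directions
$$\frac1{s^2}\left(\frac{V(c+sx)-V(c-sx)}s-2V'(c)x\right)$$
converge locally uniformly on $\mathbb R$ to $V'''(c)x^3/3$. So $-x^3$ is a direction on $\mathbb R$, and its time-$1/2$ map $q(x)=x/\sqrt{1+x^2}$ is attainable.

Lemma 11 applies to $q$. Hence $1/q(1/x)=\sqrt{1+x^2}$ is attainable on $(0,\infty)$, and
$$G_\varepsilon(x)=\sqrt{(x+\varepsilon)^2+\varepsilon^2}-\varepsilon$$
is attainable on $[0,1]$. Its minimum is $(\sqrt2-1)\varepsilon$, and $0\le G_\varepsilon(x)-x\le\varepsilon^2/(2x+2\varepsilon)$. Apply Lemma 10 with $\varepsilon\downarrow0$. ∎

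The next lemma produces directions from perturbations that need not be equicontinuous.

**Lemma 13.** *Let $G_j=\iota+\tau_jr_j$ be attainable on $[\alpha,\beta]$, where $0<\tau_j\to0$ and $|r_j|\le C$. Suppose that*
$$r_j(y)-r_j(x)\le\omega(y-x)\qquad(x<y)$$
*for a nondecreasing function $\omega$ with $\omega(0+)=0$. Fix $0<h<\beta-\alpha$. Then a subsequence of $V_j(x)=h^{-1}\int_x^{x+h}r_j$ converges uniformly to a direction $V$ on $(\alpha,\beta-h)$.*

*Proof.* The $V_j$ are uniformly bounded and $2C/h$-Lipschitz, so a subsequence converges uniformly to some $V$. Fix a compact interval in $(\alpha,\beta-h)$, take $N$ large, and put $\delta=h/N$. Compose the maps $x\mapsto G_j(x+i\delta)-i\delta$ for $i=0,\dots,N-1$. For large $j$, the result has the form
$$x+\tau_j\sum_{i=0}^{N-1}r_j(\xi_i),\qquad|\xi_i-x-i\delta|\le NC\tau_j\le\delta.$$
The interval $[x+(i-2)\delta,x+(i-1)\delta]$ lies to the left of $\xi_i$, and $[x+(i+1)\delta,x+(i+2)\delta]$ lies to its right. Comparing $r_j(\xi_i)$ with the averages of $r_j$ on these intervals gives
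$$V_j(x+\delta)-\omega(3\delta)\le\frac1N\sum_ir_j(\xi_i)\le V_j(x-2\delta)+\omega(3\delta).$$
Choose $N$ large and then $j$ large. Definition 3 holds with $\tau=N\tau_j$. ∎

### A.2 A steep secant yields ReLU

**Lemma 14.** *Let $g$ be attainable and Lipschitz on $[a,b]$, with one-sided derivatives at the endpoints. If*
$$L:=\sup_{a\le x<y\le b}D_g(x,y)>\max\{g'(a),g'(b),0\},$$
*then ReLU is attainable.*

*Proof.* For large $j$, let $\Lambda_j$ be the maximum of $D_g(x,y)$ over pairs with $y-x\ge3^{-j}$. Then $\Lambda_j\uparrow L$.

Suppose first that some $\Lambda_j$ equals $L$. The nonincreasing function $g-L\iota$ is then constant on a maximal interval $[c,c']$, and $c>a$ because $g'(a)<L$. After rescaling $[c,c']$ and its image to $[0,1]$, the second statement of Lemma 10 applies. From now on, assume $\Lambda_j<L$ for all $j$.

**Step 1: choice of scales.** The increments $\Delta_j=\Lambda_j-\Lambda_{j-1}$ tend to zero and are positive infinitely often. So infinitely many $j$ satisfy
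$$\Delta_j=\max_{i\ge j}\Delta_i>0.$$
We let $j$ range over these indices. Choose an interval $[c_j,c_j+s_j]$ that attains $\Lambda_j$. Since $\Delta_j>0$, we have $3^{-j}\le s_j<3^{1-j}$.

If $(c_j-a)/s_j$ were bounded along a subsequence, the quotients $D_g(c_j,c_j+s_j)$ would tend to $g'(a)<L$ along it, which is false. Hence $(c_j-a)/s_j\to\infty$, and likewise $(b-c_j)/s_j\to\infty$. For large $j$ we can therefore define, on $[-5,6]$,
$$G_j(x)=\frac{g(c_j+s_jx)-g(c_j)}{\Lambda_js_j}=x+\tau_jr_j(x),\qquad\tau_j=\frac{\Delta_j}{\Lambda_j}\to0.$$
The $G_j$ are attainable and have a common Lipschitz constant $K\ge1$. Moreover, $r_j(0)=r_j(1)=0$ and
$$D_{r_j}(x,y)=\frac{D_g(c_j+s_jx,\,c_j+s_jy)-\Lambda_j}{\Delta_j}.$$
If $y-x\ge3^{-k}$ with $k\ge0$, this is at most $(\Lambda_{j+k}-\Lambda_j)/\Delta_j\le k$. If $y-x\ge3$, it is at most $(\Lambda_{j-1}-\Lambda_j)/\Delta_j=-1$. Put $\omega(h)=\sup\{k3^{1-k}:k\ge1,\ 3^{-k}\le h\}$, which is nondecreasing with $\omega(0+)=0$. We obtain
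$$r_j(y)-r_j(x)\le\omega(y-x)\le1\quad(x<y),\qquad r_j(x+3)-r_j(x)\le-3.\tag{2}$$

**Step 2: the bounded case.** Suppose that the $r_j$ are uniformly bounded on $[-5,6]$. Choose $h<1/2$ with $\omega(h)<1/4$, and take the direction $V$ from Lemma 13. By (2), $V(0)\le\omega(h)$ and $V(1-h)\ge-\omega(h)$. Together with the second inequality in (2), this gives
$$D_V(-3,0)\le-1,\qquad D_V(0,1-h)>-1,\qquad D_V(1-h,4-h)\le-1.$$
The third divided difference of $V$ at $-3,0,1-h,4-h$ is negative, and Lemma 12 applies.

**Step 3: the unbounded case.** By (2), $r_j\le1$ on $[0,6]$ and $r_j\ge-1$ on $[-5,1]$. Along a subsequence, therefore, $\max_{[-5,0]}r_j\to\infty$ or $\min_{[1,6]}r_j\to-\infty$. Replacing $G_j$ by $1-G_j(1-x)$ preserves (2) and exchanges the two possibilities, so we assume the first.

Choose $M_j\to\infty$ with $1\le M_j\le\max_{[-5,0]}r_j$ and $\mu_j:=M_j\tau_j\to0$. Let $x_j$ be the largest point of $[-5,0]$ at which $r_j=M_j$. Passing to a subsequence, assume $x_j\to x_*$. Put $u_j=r_j/M_j$, so that $G_j=\iota+\mu_ju_j$. On $[x_j,1]$ we have
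$$-1/M_j\le u_j\le1,\qquad u_j(y)\le u_j(x)+\omega(y-x)/M_j\quad(x<y).\tag{3}$$
Also, $u_j\to0$ uniformly on $[0,1]$.

Suppose that $\limsup u_j(x_0)>0$ for some $x_0\in(x_*,0)$. Pass to a subsequence that realizes this upper limit. Apply Lemma 13 to $u_j$ on $[\alpha,1]$, with $x_*<\alpha<x_0$ and $h<\min\{x_0-\alpha,1/2\}$. By (3), the resulting direction is positive at $x_0-h$ and zero on $[0,1-h)$. Its third divided difference at $x_0-h$ and three points of $[0,1-h)$ is negative, so Lemma 12 applies.

Otherwise, (3) shows that $u_j\to0$ uniformly on $[x_0,1]$ for every $x_0\in(x_*,1)$. For $0\le t\le1-x_j$ and large $j$,
$$G_j(x_j+t)-x_j\ge\max\{\mu_j-Kt,\ t-\tau_j\}\ge\frac{\mu_j}{3K}.$$
For the last inequality, use the first term when $t\le\mu_j/(2K)$ and the second otherwise. Conjugate $G_j$ by the increasing affine map from $[x_j,1]$ onto $[0,1]$. The resulting maps converge uniformly to $\iota$, have minima at least $\mu_j/(18K)$, and differ from $\iota$ by $o(\mu_j)$ on each $[\delta,1]$. Lemma 10 applies. ∎

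### A.3 Proof of Theorem 5

Suppose that ReLU is not attainable. Let $\mathcal D$ be the set of points where $\sigma$ is differentiable. For $a,b\in\mathcal D$ with $\sigma(a)\ne\sigma(b)$, put
$$\psi(t)=\frac{\sigma(a+t(b-a))-\sigma(a)}{\sigma(b)-\sigma(a)},\qquad g(t)=1-\psi(1-\psi(t)).$$
Then $g(0)=0$, $g(1)=1$, and $g'(0)=g'(1)=\sigma'(a)\sigma'(b)/D_\sigma(a,b)^2$. Whenever $g$ is Lipschitz on $[0,1]$, Lemma 14 forces
$$\sigma'(a)\sigma'(b)\ge D_\sigma(a,b)^2.\tag{4}$$

For locally Lipschitz $\sigma$, this applies to all such pairs. Given $a,a'\in\mathcal D$, choose $b\in\mathcal D$ with $\sigma(b)\notin\{\sigma(a),\sigma(a')\}$. Then (4) shows that $\sigma'(a)$ and $\sigma'(a')$ are nonzero and have the same sign. We may thus assume that $\sigma$ is strictly increasing.

Fix $a\in\mathcal D$ and consider the locally Lipschitz function
$$k(b)=\frac1{b-a}-\frac{\sigma'(a)}{\sigma(b)-\sigma(a)}\qquad(b>a).$$
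By (4), $k'\ge0$ almost everywhere. Since $k(b)\le1/(b-a)\to0$ as $b\to\infty$, we get $k\le0$. That is, $D_\sigma(a,b)\le\sigma'(a)$ for all $b>a$.

The same argument for $-\sigma(-x)$ gives $D_\sigma(a,b)\le\sigma'(b)$ for $b\in\mathcal D$ with $b>a$. Hence $b\mapsto D_\sigma(a,b)$ is nondecreasing, as its derivative is $(\sigma'(b)-D_\sigma(a,b))/(b-a)$ almost everywhere. It tends to $\sigma'(a)$ as $b\downarrow a$, so it equals $\sigma'(a)$ for all $b>a$. Since $a\in\mathcal D$ was arbitrary, $\sigma$ is affine, a contradiction. ∎

### A.4 Proof of Lemma 6

Assume that (i) fails. Choose an interior point $a$ of a Lipschitz interval at which $\sigma'(a)\ne0$, and normalize so that $\sigma'(a)>0$.

For $b\in\mathcal D\setminus\{a\}$ close to $a$, the function $\psi$ above is Lipschitz and uniformly close to $\iota$ on $[-1,2]$. So $g$ is Lipschitz on $[0,1]$, and (4) gives $\sigma'(b)>0$. Therefore $\sigma$ is Lipschitz and strictly increasing on an open interval $U$.

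For any two distinct points of $U\cap\mathcal D$, the corresponding $\psi$ is a Lipschitz map of $[0,1]$ onto itself, so (4) holds. By the inequality of arithmetic and geometric means,
$$\frac h2\bigl(\sigma'(x)+\sigma'(x+h)\bigr)-\bigl(\sigma(x+h)-\sigma(x)\bigr)\ge0$$
for every $h>0$ and almost every $x$ with $[x,x+h]\subset U$. This linear inequality passes to mollifications $f$ of $\sigma$, for which the left side is $h^3f'''(x)/12+O(h^4)$. Thus $\sigma'''\ge0$ on $U$ in the sense of distributions, and $\sigma$ is $C^1$ on $U$ with convex derivative.

If $\sigma'$ is non-constant on $U$, then, being locally Lipschitz, it has a nonzero derivative somewhere. Since $\sigma'>0$ on $U$, Lemma 11 gives (ii).

Otherwise $\sigma$ is affine and non-constant on $U$. The maximal interval containing $U$ on which it is affine has a finite endpoint. Normalize so that $\sigma=\iota$ on $[0,1]$ and this endpoint is $0$. Then $v$ has the properties stated in (iii). If $\sigma$ were nonnegative on $(-\infty,0)$, Lemma 10 would give (i). So $\sigma(x)<0$ for some $x<0$.

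It remains to show that ReLU is $2$-attainable. The maps $x\mapsto x+\tau c_i\sigma(a_ix+b_i)$ are $2$-attainable by Lemma 1. Composing them shows that each finite sum $\sum_ic_i\sigma(a_ix+b_i)$ is a direction for width two. For a continuous non-polynomial $\sigma$, such sums are dense in $C(\mathbb R)$ under locally uniform convergence (Leshno et al., 1993). Our $\sigma$ is not a polynomial, because it is affine on an interval but not on $\mathbb R$. Hence $-x^3$ is a direction for width two, and the width-two version of Lemma 12 completes the proof. ∎

## Appendix B. Proof of Lemma 9

Call a compact interval a *sweep* of $F$ if $F$ maps it onto $[0,1]$. We prove the following strengthening of (S$_w$) by induction on $N\ge0$:

> For every $m\ge1$ and every compact interval $Z$ disjoint from the convex hull of $\bigcup_kY_k$, the function $F$ can be chosen to have $m$ disjoint sweeps in $Z$.

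Since ReLU is $w$-attainable, so is clipping to any compact interval.

**Base case.** A non-monotone function has three points at which the middle value is strictly above, or strictly below, both others. Affine changes and clipping give a $w$-attainable $\theta:\mathbb R\to[0,1]$ with $\theta(0)=\theta(1)=0$ and $\theta(c)=1$ for some $c\in(0,1)$. By the intermediate value theorem, $\theta^j$ takes the values $0$ and $1$ alternately at $2^j+1$ increasing points of $[0,1]$. Take $j$ large and rescale $[0,1]$ to $Z$.

**Inductive step.** After reflecting and relabeling, $Z<Y_1<\dots<Y_N$. Let $A=Y_1$, and let $B>A$ be a compact interval containing the other $Y_k$. Take $T$ and $z$ from (1), and extend $T$ to $\mathbb R$ by clipping its input. After replacing $(T,z)$ by $(-T,-z)$ if necessary, choose $\eta>0$ so small that:

- $Z'=[z,z+\eta]$ lies in $T(Z)$ and misses the closed $\eta$-neighborhood of $T(B)$;
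- the closed $\eta$-neighborhoods $Y_k'$ of $T(Y_k)$, for $k\ge2$, are disjoint.

By induction, there is a $w$-attainable $F':\mathbb R\to[0,1]$ that equals $y_k$ on $Y_k'$ for $k\ge2$ and has $m+1$ disjoint sweeps in $Z'$. Choose a point $z+t$ of the leftmost sweep with $F'(z+t)=y_1$, and put
$$F(x)=F'(T(x)+t).$$
Since $0\le t\le\eta$, we have $F=y_k$ on $Y_k$ for every $k\ge1$. The interval $T(Z)+t$ contains $[z+t,z+\eta]$, and hence the other $m$ sweeps of $F'$. Each of them is the image under $T+t$ of a compact subinterval of $Z$. These subintervals are disjoint sweeps of $F$. ∎

## Appendix C. The encoder and decoder in case (iii)

Let $d\ge2$. Let $\ell:\mathbb R^d\to\mathbb R$ be affine, and let $u\in\mathbb R^d$ satisfy $\nabla\ell\cdot u=1$. Define
$$T_{\ell,u}(z)=z+v(\ell(z))\,u.$$
Use as coordinates $\ell$ and $d-1$ independent linear forms that vanish on $u$. In these coordinates, $T_{\ell,u}$ applies $\sigma$ to the first coordinate and fixes the others, so it is $d$-attainable. It fixes every point with $0\le\ell(z)\le1$.

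### C.1 Proof of (E)

Let $d=d_x$. We partition $Q$ into small sets and then send them to different orders of magnitude.

**The partition.** Let $\delta=\sqrt d/m$ with $m$ large. For $r=m\delta,(m-1)\delta,\dots,\delta$, consider the compact shell $S_r=\{z\in Q:r-\delta\le|z|\le r\}$.

For $z\in S_r$, take a unit vector $e$ with $e\cdot z=|z|$, and put $\ell(x)=s(|z|-\delta-e\cdot x)$. Choose $s>0$ so that $v(-s\delta)\ne0$ and $\ell\le1$ on $Q$. The relatively open set $O=\{x\in Q:v(\ell(x))\ne0\}$ contains $z$, and it lies in $\{x:e\cdot x>r-2\delta\}$.

Cover each shell by finitely many such sets. List them as $O_1,\dots,O_N$, with affine functions $\ell_1,\dots,\ell_N$, starting from the outermost shell. The sets $P_k=O_k\setminus\bigcup_{i<k}O_i$ partition $Q$. If $O_k$ was chosen for $S_r$ with vector $e$, every $x\in P_k$ has $|x|\le r$, so
$$|x-re|^2\le2r^2-2r(r-2\delta)=4r\delta.$$
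For large $m$, every $P_k$ therefore has diameter at most $\varepsilon$.

**Random maps.** Call a random continuous map $G$ *escaping* if, for every $R$,
$$\sup_{|z|\ge\rho}\mathbb P(|G(z)|\le R)\to0\qquad(\rho\to\infty).$$
By conditioning, a composition of independent escaping maps is escaping. The map $z\mapsto\theta\cdot z$, with $\theta$ uniform on the unit sphere, is escaping.

The map $T_{\ell,u}$ is also escaping when $u$ is uniform on a $(d-1)$-dimensional unit ball in the hyperplane $\{\nabla\ell\cdot u=1\}$. Indeed, $|T_{\ell,u}(z)|\ge\operatorname{dist}(z,\mathbb Ru)$. The distribution of the line $\mathbb Ru$ has no atoms because $d\ge2$. By compactness of the sphere,
$$\sup_{|e|=1}\mathbb P(\operatorname{dist}(e,\mathbb Ru)\le t)\to0\qquad(t\downarrow0),$$
which gives the claim.

**The encoder.** Let $X$ be uniform on $Q$, and take all random choices independent. Put $G_{N+1}(z)=\theta\cdot z$ and $R_{N+1}=0$. For $k=N,\dots,1$, define the escaping map
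$$G_k=G_{k+1}\circ T_{\ell_k,u_k},$$
where $u_k$ is uniform on a unit ball as above, whose center we now choose.

For $x\in P_k$ we have $v(\ell_k(x))\ne0$. Hence $|T_{\ell_k,u_k}(x)|\to\infty$, uniformly over the ball, as its center tends to infinity. Since $G_{k+1}$ is escaping, dominated convergence lets us fix a center with
$$\mathbb P\bigl(X\in P_k,\ |G_k(X)|<R_{k+1}+1\bigr)\le\frac\eta{2N}.$$
Then fix $R_k>R_{k+1}+1$ with $\mathbb P(|G_k(X)|>R_k)\le\eta/(2N)$.

The maps $T_{\ell_i,u_i}$ with $i<k$ fix $P_k$ pointwise, so $G_1=G_k$ on $P_k$. By Fubini's theorem, some realization $E$ of $G_1$ satisfies
$$R_{k+1}+1\le|E(x)|\le R_k\qquad(x\in P_k,\ 1\le k\le N)$$
outside a Borel set of measure at most $\eta$. Remove this set and split each $P_k$ according to the sign of $E$. This gives (E), with the $2N$ disjoint intervals $\pm[R_{k+1}+1,R_k]$. ∎

### C.2 Proof of (D)

Let $d=d_y$. Choose $h\in(0,1]$ with $[-h,0)\subset\sigma((-\infty,0))$, and define
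$$\pi(y)=\max\{x\le0:\sigma(x)=y\}\qquad(-h\le y<0).$$
The function $\pi$ is negative, and it is strictly increasing by the intermediate value theorem. We have $\pi(y)\ne y$ for $y$ arbitrarily close to $0$, since otherwise $v$ would vanish on a left neighborhood of $0$.

Let $z^1,\dots,z^n$ have strictly increasing first coordinates, and suppose that $z^{k+1},\dots,z^n$ lie on the first coordinate axis, where $1\le k\le n$. We find preimages $\tilde z^i$ under one map $T_{\ell,u}$ that again have strictly increasing first coordinates, with $\tilde z^k,\dots,\tilde z^n$ on the axis.

Choose $s>0$ with $s(z^n_1-z^1_1+1)\le h$. Let $\ell(z)=s(z_1-t)$ and $y_i=\ell(z^i)$, where $t\in(z^k_1,z^k_1+1)$ is chosen so that $\pi(y_k)\ne y_k$ and, if $k<n$, so that $t<z^{k+1}_1$. Then $y_i\in[-h,0)$ for $i\le k$, and $y_i\in(0,1]$ for $i>k$.

For a vector $u$ with $u_1=1/s$, put
$$\tilde z^i=z^i+(\pi(y_i)-y_i)u\quad(i\le k),\qquad\tilde z^i=z^i\quad(i>k).$$
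For $i\le k$ we have $\ell(\tilde z^i)=\pi(y_i)$ and $v(\pi(y_i))=y_i-\pi(y_i)$. Hence $T_{\ell,u}(\tilde z^i)=z^i$ for all $i$, and the order of the first coordinates is preserved. Since $\pi(y_k)\ne y_k$, the other coordinates of $u$ can be chosen so that $\tilde z^k$ lies on the axis.

Applying this for $k=n,\dots,1$ shows that the given points are images of points of the axis under a composition of $n$ maps $T_{\ell,u}$. Precomposing with an affine parametrization of a segment of the axis gives $\Gamma$. ∎

## Appendix D. Proof of Proposition 4

Let $r=2^{-1/\alpha}<1/2$. Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $r$. Let $\sigma$ be its Cantor function, extended by constants to $\mathbb R$. It is monotone and non-affine, and it is Hölder with exponent $\log2/\log(1/r)=\alpha$.

We claim that every compact interval $I$ has a subinterval of length $c|I|$ on which $\sigma$ is constant, where $c=r(1-2r)/3$. This is clear if $|I|>3$ or if the middle third of $I$ misses $\mathcal C$. Otherwise, a point of $\mathcal C$ in the middle third lies in an interval of the construction whose length is in $(r|I|/3,|I|/3]$. That interval is contained in $I$, and its central gap proves the claim.

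Consider a network of width $w$, restricted to a segment that crosses $Q$ parallel to the first axis. Apply the claim successively to the neurons of the first layer. The whole first layer, and hence the network, is constant on a subsegment of length $c^w$. On that subsegment, the $L^1$ distance between $x_1$ and any constant is at least $c^{2w}/4$. By Fubini's theorem, the network has $L^1$ distance, and hence $L^p$ distance, at least $c^{2w}/4$ from $x\mapsto(x_1,0,\dots,0)$. So no finite width suffices. ∎
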